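\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{\underline{\bf Lemma}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\T{^{\rm T}}
\def\eff{_{\rm eff}}
\def\pr{{\rm pr}}
\def\I{{\cal I}}
\def\B{{\cal B}}
\def\G{{\cal G}}
\def\R{\mathbb R}
\def\PP{\mathbb P}
\def\NN{\mathbb N}
\def\MM{\mathbb M}

\begin{document}

\begin{center}
{\Large\bf Semiparametric regression of mean residual life with weak indices: sharp thresholds for consistency and efficiency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the multiple index model of mean residual life for right censored data when some indices affect survival only weakly. The existing efficiency theorem for this model treats one fixed distribution and assumes that the population estimating equation has a single root. We let the smallest eigenvalue $\iota$ of the efficient information decrease with the sample size and determine how far the theorem extends. With $d$ indices, continuous covariates and a hazard that has $s>(d+1)/2$ bounded derivatives, a uniformly efficient estimator exists if and only if $\iota\, n^{2(s-1)/(2s+d+1)}\to\infty$. Uniformly consistent estimation is possible down to a constant multiple of $(\log n/n^2)^{2(s-1)/(4s+d+1)}$, and no further. Between the two thresholds the minimax rate is $n^{-1}\iota^{-(4s+d-1)/(4s-4)}$, which is slower than the information bound suggests. One estimator attains all three limits without knowing $\iota$. It needs no uniqueness assumption and no smoothness of the covariate or censoring distribution, and the number of indices can be selected from the data.
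\end{abstract}

{\it Keywords:} Dimension reduction, mean residual life, minimax rate, semiparametric efficiency, weak identification.

\section{Introduction}

Donor kidneys are scarce, and one way to rank candidates is to ask how much longer each can expect to live with a transplant than without one. The relevant summary is the mean residual life, the expected remaining lifetime of a patient who is alive at a given time. Registries record many covariates, so a useful regression model should compress them into a few risk scores, or indices, without prescribing how the scores act. Such scores are seldom equally important. One may explain most of the variation in survival while another has a small effect. A large sample theory that holds all effects fixed does not say when the second score can be estimated, or when its reported standard error can be trusted.

Models of mean residual life were first developed with a prescribed link, as in the proportional model of \cite{od90} and \cite{cc05}. Index models for censored outcomes remove this restriction. \cite{xzx10} estimated the indices through the conditional hazard; \cite{sun19} gave counting process estimating equations; \cite{hc20} estimated the indices and their number from one criterion; \cite{zml22} obtained the efficient score and an efficient estimator, extending the uncensored theory of \cite{mz13}. Our starting point is \cite{zmll20}; see also \cite{zmll24}. Their Theorems 1 and 2 state that a root of the estimated efficient score equation in the mean residual life model is consistent and attains the information bound. All of these limit theorems concern a fixed distribution. Those of \cite{zmll20} and \cite{zml22} also assume that the population equation has a unique root.

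Weak signals have been studied in neighboring problems. For uncensored data under a linearity condition, \cite{lin21} and \cite{htl23} found minimax rates in terms of the smallest nonzero eigenvalue of the inverse regression covariance. \cite{kaji21} developed a theory of weak identification in semiparametric models, and \cite{lee24} constructed tests that remain valid in a single index regression with a nearly flat link. The weakly identified sequences in the last two papers lie within order $n^{-1/2}$ of an unidentified model. To our knowledge, the amount of information needed for consistency or efficiency with an unknown link has not been determined.

We determine both amounts, together with the minimax rate in between. For a fixed distribution, our Theorem \ref{th:eff} gives the efficiency conclusion of \cite{zmll20}. It continues to give that conclusion, uniformly, while the information decays polynomially, and Theorem \ref{th:low} shows that no estimator can do so over a wider range. The answer differs from the parametric rule that the total information $n\iota$ should diverge. With one index and four derivatives, consistency requires $\iota$ to be at least of order $n^{-2/3}(\log n)^{1/3}$, and efficiency requires $n^{3/5}\iota\to\infty$.

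Several of our devices are borrowed. Removing diagonal terms from a quadratic functional goes back to \cite{br88}, and \cite{nr18} used independent fits to a similar end. Least squares projection within risk sets appears in \cite{ms94}. Sample splitting for efficient estimation follows \cite{schick86}, and rounding a preliminary estimator is Le Cam's device \citep[Section 5.7]{vdv98}. The priors with random signs come from nonparametric testing \citep{is03}. \cite{dgt06} related the second order risk of a shift estimator to the error in estimating the derivative of the signal, which suggests the location of our efficiency threshold. The variance inflation below that threshold resembles the one caused by many weak moments \citep{nw09}.

Section \ref{sec:model} describes the model and Section \ref{sec:est} constructs the estimator. Section \ref{sec:asy} lists the conditions and states the theorems. Section \ref{sec:ex} gives two examples, and Section \ref{sec:dis} discusses the scope of the results. All proofs are in the Supplement.

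\section{The index model of mean residual life}\label{sec:model}

Let $T$ be a failure time and $X\in\R^p$ a covariate vector. The model is
\begin{equation}\label{eq:model}
E(T-t\mid T\ge t,X)=m(t,\beta\T X),\qquad t\ge0,
\end{equation}
where $m$ is unknown and $\beta$ is a $p\times d$ matrix with $1\le d<p$. Under (\ref{eq:model}), the conditional hazard of $T$ is $\lambda(t,\beta\T X)$, where $\lambda=(1+\partial m/\partial t)/m$. We describe a model by the pair $(\beta,\lambda)$. The data are $n$ independent copies of $(X,Z,\Delta)$, where $Z=\min(T,C)$, $\Delta=I(T\le C)$, and the censoring time $C$ does not exceed the end of follow-up $\tau$.

As usual, the first $d$ rows of $\beta$ form the identity matrix. Thus $\beta\T x=x_u+\beta_l\T x_l$, where $x_u$ holds the first $d$ coordinates of $x$ and $x_l$ the others. We identify $\beta$, and any candidate value $b$, with the vector obtained by stacking the columns of its lower block. Put
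\[
q=(p-d)d,\qquad D=d+1.
\]
The parameter space $\B\subset\R^q$ is compact with nonempty interior. The covariates are bounded, and we choose units so that $\tau=1$, $|X|\le1$ and $|b\T X|\le1$ for $b\in\B$.

Here $|\cdot|$ is the Euclidean or operator norm. We write $|v|_{\Sigma}^2=v\T\Sigma v$ and $v^{\otimes2}=vv\T$. For a function $f(t,u)$, let $f^b(t,x)=f(t,b\T x)$. The symbol $\nabla$ denotes the gradient in $u$ or in $x_u$, so that $\nabla f^b=(\nabla f)^b$.

\section{A uniformly efficient estimator}\label{sec:est}

\subsection{Efficient score and information}

Let $Y(t)=I(Z\ge t)$, $N(t)=\Delta I(Z\le t)$ and $dM(t)=dN(t)-Y(t)\lambda^\beta(t,X)dt$. Let $\mu(t,u)=E\{X_l\mid\beta\T X=u,Y(t)=1\}$. The efficient score found by \cite{zmll20} and \cite{zml22}, and its variance, are
\[
S\eff=\int_0^1\frac{\nabla\lambda^\beta(t,X)}{\lambda^\beta(t,X)}\otimes\{X_l-\mu^\beta(t,X)\}\,dM(t),\qquad \I=E(S\eff^{\otimes2}).
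\]
We measure the strength of the weakest index by $\iota$, the smallest eigenvalue of $\I$.

For a function $F(t,x)$, put $\PP F=E\int_0^1Y(t)F(t,X)dt$ and $\|F\|^2=\PP|F|^2$. Divide the sample into eight folds of size $n_0=n/8$, discarding at most seven observations. For fold $k$, define
\[
\PP_kF=\frac1{n_0}\sum_{i\in{\rm fold}\ k}\int_0^1Y_i(t)F(t,X_i)dt,\qquad
\NN_kF=\frac1{n_0}\sum_{i\in{\rm fold}\ k}\int_0^1F(t,X_i)dN_i(t),
\]
and let $\|F\|_k^2=\PP_k|F|^2$ and $\MM_kF=\NN_kF-\PP_k(F\lambda^\beta)$. We use the same notation for arrays indexed by time and by the subjects of the fold.

The estimator uses the smoothness order $s$ and the bound $L$ of Condition \ref{c:smooth} below, a constant $A>0$, and the numbers
\[
J_0=\lceil n^{1/D}\rceil,\quad J_1=\lceil(n^2/\log n)^{1/(4s+D)}\rceil,\quad J_2=\lceil n^{1/(2s+D)}\rceil,\quad \rho=J_1^{-s}.
\]

\subsection{Derivation of an initial estimator}

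Let ${\cal T}_J$ be the space of real trigonometric polynomials in $(t,u)$ with period $2\pi$ and degree at most $J$ in each variable. In terms of Fourier coefficients, put $(f,g)_s=\sum_{j\in\mathbb Z^D}(1+|j|^2)^sf_j\bar g_j$ and $|f|_s^2=(f,f)_s$. On fold $k$, we fit the hazard at a candidate $b$ by
\[
\wh\lambda_{k,b,J}=\mathop{\rm argmin}_{f\in{\cal T}_J}\ \|f^b\|_k^2-2\NN_kf^b+J^{-2s}|f|_s^2 .
\]
Ordinary cross-validation would measure the squared bias of this fit plus its variance, and the variance can hide a weak index. We therefore multiply two independent fits. With $f_k=\wh\lambda_{k,b,J_1}$, let
\begin{equation}\label{eq:Q}
Q(b)=\PP_3(f_1^bf_2^b)-\NN_3(f_1^b+f_2^b)+\rho^2(f_1,f_2)_s .
\end{equation}
The initial estimator $\wt\beta$ minimizes $Q$ over an $n^{-1}$-net $\B_n\subset\B$ with $O(n^q)$ points. Let $\wt\lambda(t,x)$ be $\wh\lambda_{1,\wt\beta,J_1}(t,\wt\beta\T x)$ truncated to $[1/L,L]$.

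\subsection{Construction of the final estimator}

At each time $t$, regress $F(t,X_i)$ by least squares on the trigonometric polynomials in $b\T X_i$ of degree at most $J_0$ in each variable, using the subjects of fold $k$ who are at risk. Denote the array of residuals by $R_{k,b}F$. The operator $R_{k,b}$ is an orthogonal projection for $\|\cdot\|_k$. It takes the place of centering at $\mu$.

First, we estimate the information. Put
\[
\wh V_{k,J}(t,x)=\nabla\wh\lambda_{k,\wt\beta,J}(t,\wt\beta\T x)\otimes x_l .
\]
Let $\wh\I$ be the symmetric part of $\PP_6[\{R_{6,\wt\beta}(\wh V_{4,J_1}/\wt\lambda)\}\wh V_{5,J_1}\T]$, and let $\wh\iota$ be its smallest eigenvalue. If $\wh\iota\le0$, we stop and return $\wt\beta$.

Second, we choose a resolution fine enough to capture the weakest index. Let
\[
\wh J=\min\left[J_1,\max\left\{J_2,\lceil(A/\wh\iota)^{1/(2s-2)}\rceil\right\}\right],\qquad
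\wh\sigma^2=\frac1n\left(1+\frac{\wh J^{D+2}}{n\wh\iota}\right),
\]
and define the estimating function
\[
\Psi(b)=\NN_8\{R_{8,b}(\wh V_{7,\wh J}/\wt\lambda)\}.
\]

Third, we take Newton steps on successively finer lattices. Let $\delta_j=2^{-j}\rho$, and let $j_n$ be the largest $j\ge0$ with $\delta_j\ge\wh\sigma$, or zero if there is none. Start from $\beta^{(0)}=\wt\beta$. For $j=0,\dots,j_n$, let $b_j$ be a point of the lattice $\delta_j\wh\I^{-1/2}\mathbb Z^q$ nearest to $\beta^{(j)}$ in the norm $|\cdot|_{\wh\I}$, and set
\[
\beta^{(j+1)}=b_j+\wh\I^{-1}\Psi(b_j).
\]
The output is $\beta^{(j_n+1)}$. We repeat the whole construction for the eight cyclic relabelings of the folds. The estimator $\wh\beta$ is the average of the eight outputs.

\section{Asymptotic properties and sharp thresholds}\label{sec:asy}

The distribution of $X$ and that of $C$ given $X$ are fixed and unknown. The pair $(\beta,\lambda)$, and hence $\I$ and $\iota$, may change with $n$. We use the following conditions.

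\begin{enumerate}[label=C\arabic*]
\item\label{c:cov}({\itshape covariates}) The support of $X$ is a compact convex set ${\cal X}$ with nonempty interior, on which $X$ has a density $f_X$ bounded away from zero and infinity.

\item\label{c:cens}({\itshape censoring}) The times $C$ and $T$ are independent given $X$, and $S_c(t,x)=\pr(C\ge t\mid X=x)$ satisfies $\inf_xS_c(1,x)>0$.

\item\label{c:smooth}({\itshape smoothness}) On $[0,1]\times\beta\T{\cal X}$, the hazard agrees with a function, also denoted by $\lambda$, that is $2\pi$-periodic in each argument. This function is at least $1/L$ and has continuous partial derivatives of orders $0,\dots,s$ bounded by $L$. The integer $s$ satisfies $2s>d+1$.

\item\label{c:mom}({\itshape moments}) For all $v\in\R^d$, $\PP(v\T\nabla\lambda^\beta)^4\le L\|v\T\nabla\lambda^\beta\|^4$.
\end{enumerate}

Conditions \ref{c:cov} and \ref{c:cens} allow $f_X$ and $S_c$ to be discontinuous, and censoring may depend on all covariates. Periodicity in Condition \ref{c:smooth} is a normalization, obtained by modifying a smooth hazard outside the range of the data. Condition \ref{c:mom} is of Lyapunov type. It allows an effect to be arbitrarily small, but not to be confined to a vanishing fraction of the population. Every fixed model with nonsingular $\I$ satisfies it for large $L$. The ratios of the eigenvalues of $\I$ are unrestricted, so strong and weak indices can occur together.

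No identification condition is listed, because the information already controls the global separation between index spaces. Let $G=\PP(\nabla\lambda^\beta)^{\otimes2}$.

\begin{Pro}\label{pro:id}
Under Conditions \ref{c:cov}--\ref{c:mom}, there are constants $c,K>0$, not depending on $(\beta,\lambda)$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $c\,G\otimes I_{p-d}\le\I\le K\,G\otimes I_{p-d}$.
\item For every $b\in\B$ and every measurable $f$,
\[
\|\lambda^\beta-f^b\|\ge c\min\{|b-\beta|_\I,\ \iota^{s/(2s-2)}\}.
\]
\item If $b$ is any matrix with fewer than $d$ columns, then $\|\lambda^\beta-f^b\|\ge c\,\iota^{s/(2s-2)}$ for every measurable $f$.
\end{enumerate}
\end{Pro}

The proof is in Supplement \ref{s:pro}. For $y>0$, let ${\cal P}(y)$ be the set of pairs $(\beta,\lambda)$ with $\beta\in\B$ that satisfy Conditions \ref{c:smooth} and \ref{c:mom} and have $\iota\ge y$. Define
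\[
\iota_{1n}=\left(\frac{\log n}{n^2}\right)^{\frac{2(s-1)}{4s+D}},\qquad
\iota_{2n}=n^{-\frac{2(s-1)}{2s+D}},\qquad
r_n(y)=\frac1{\sqrt{ny}}\max\left\{1,\left(\frac{\iota_{2n}}y\right)^{\frac{2s+D}{4(s-1)}}\right\}.
\]
Then $n\iota_{1n}\to\infty$ and $\iota_{1n}=o(\iota_{2n})$. The function $r_n$ is decreasing, and $r_n(\iota_{1n})$ has order $J_1^{-1}(\log n)^{-1/2}$, which tends to zero.

Theorems \ref{th:rate} and \ref{th:eff} hold along every sequence of models in the stated classes, and hence uniformly over these classes. They are proved in Supplements \ref{s:rate} and \ref{s:eff}.

\begin{Th}\label{th:rate}
Assume Conditions \ref{c:cov} and \ref{c:cens}. There is a constant $A_0$ such that, for each fixed $A\ge A_0$ and every sequence of models in ${\cal P}(A\iota_{1n})$,
\[
|\wh\beta-\beta|_\I=O_p\{\iota^{1/2}r_n(\iota)\},\qquad |\wh\beta-\beta|=O_p\{r_n(\iota)\}=o_p(1).
\]
\end{Th}

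\begin{Th}\label{th:eff}
Assume Conditions \ref{c:cov} and \ref{c:cens}, fix any $A>0$, and let $y_n/\iota_{2n}\to\infty$. For every sequence of models in ${\cal P}(y_n)$,
\[
\sqrt n\,\I^{1/2}(\wh\beta-\beta)=\frac1{\sqrt n}\sum_{i=1}^n\I^{-1/2}S_{{\rm eff},i}+o_p(1)\to N(0,I_q)
\]
in distribution, and $\I^{-1/2}\wh\I\I^{-1/2}\to I_q$ in probability. Consequently $n|\wh\beta-\beta|_{\wh\I}^2\to\chi_q^2$ in distribution.
\end{Th}

The next theorem, proved in Supplement \ref{s:low}, shows that neither range can be enlarged and that the rate cannot be improved. It holds for every covariate and censoring distribution that we allow, even when both are known.

\begin{Th}\label{th:low}
Assume Conditions \ref{c:cov} and \ref{c:cens}, and let $L$ be sufficiently large. There are constants $a,c,y_0>0$ such that the following hold for positive sequences $y_n$, where $\bar\beta$ ranges over all estimators.
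\begin{enumerate}[label=(\alph*)]
\item If $y_n\le a\iota_{1n}$, then
\[
\liminf_n\inf_{\bar\beta}\sup_{{\cal P}(y_n)}\pr(|\bar\beta-\beta|\ge c)\ge1/2 .
\]
\item If $a\iota_{1n}\le y_n\le y_0$, then
\[
\liminf_n\inf_{\bar\beta}\sup_{{\cal P}(y_n)}\pr\{|\bar\beta-\beta|\ge c\,r_n(y_n)\}\ge1/4 .
\]
\item If $\liminf_ny_n/\iota_{2n}<\infty$, then no estimator satisfies $\sqrt n\,\I^{1/2}(\bar\beta-\beta)\to N(0,I_q)$ in distribution uniformly over ${\cal P}(y_n)$.
\end{enumerate}
\end{Th}

The quantity $\iota_{2n}$ is the usual squared rate for estimating $\nabla\lambda$ nonparametrically. Thus efficiency requires that the gradient can be learned with vanishing relative error in every direction. Consistency survives well below this level and is then lost abruptly: changing $y_n$ by a constant factor near $\iota_{1n}$ takes the minimax error from a negative power of $n$ to a constant.

Finally, the number of indices need not be known. Suppose that $d\le\bar d<p$ and $2s>\bar d+1$. For each $k=1,\dots,\bar d$, take a compact set of normalized $p\times k$ matrices, equal to $\B$ when $k=d$. Let $Q_k$ and $\rho_k$ be the minimum of (\ref{eq:Q}) and the value of $\rho$ computed with $k$ indices. Let $\wh d$ minimize $Q_k+A\rho_k^2$.

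\begin{Th}\label{th:dim}
Assume Conditions \ref{c:cov} and \ref{c:cens}. For each sufficiently large fixed $A$, $\pr(\wh d=d)\to1$ uniformly over ${\cal P}(A\iota_{1n})$. For such $A$, Theorems \ref{th:rate} and \ref{th:eff} remain valid when $\wh\beta$ is computed with $\wh d$ indices.
\end{Th}

The proof is in Supplement \ref{s:dim}.

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1:} Take $s=4$, the number of derivatives used by \cite{zmll20}. The thresholds and the minimax rate between them are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}\hline
$d$&consistency, $\iota_{1n}$&efficiency, $\iota_{2n}$&rate for $\iota\le\iota_{2n}$\\\hline
1&$(\log n/n^2)^{1/3}$&$n^{-3/5}$&$n^{-1}\iota^{-4/3}$\\
2&$(\log n/n^2)^{6/19}$&$n^{-6/11}$&$n^{-1}\iota^{-17/12}$\\
3&$(\log n/n^2)^{3/10}$&$n^{-1/2}$&$n^{-1}\iota^{-3/2}$\\\hline
\end{tabular}
\end{center}
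For $d=1$ and $\iota=n^{-2/3}$, the information bound suggests a standard error of $n^{-1/6}$, yet no estimator is uniformly consistent.

\medskip
\noindent{\bf Example 2:} Let $d=2$ and $m(t,u)=(e^{u_1}+\kappa_ne^{u_2})^{-1}$ with $0<\kappa_n\le1$, so that $\lambda=1/m$. Every $v\T\nabla\lambda$ lies in the span of $e^{u_1}$ and $e^{u_2}$, so Condition \ref{c:mom} holds uniformly in $\kappa_n$. By Proposition \ref{pro:id}, $\I$ is comparable to ${\rm diag}(1,\kappa_n^2)\otimes I_{p-2}$. Theorem \ref{th:eff} applies when $\kappa_nn^{(s-1)/(2s+3)}\to\infty$. The two columns of $\beta$ are then estimated jointly and efficiently, at rates $n^{-1/2}$ and $n^{-1/2}\kappa_n^{-1}$. Since any $s\ge2$ may be used here, this covers $\kappa_n=n^{-\alpha}$ for each $0\le\alpha<1/2$.

\section{Discussion}\label{sec:dis}

The efficient information in model (\ref{eq:model}) describes the attainable precision uniformly only when its smallest eigenvalue is large compared with $\iota_{2n}$. Below that level, the cost of learning the link determines the rate. Below a multiple of $\iota_{1n}$, the index space cannot be recovered uniformly.

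Our conditions and those of \cite{zmll20} are not nested. We dispense with their uniqueness condition and with smoothness of the index density and the risk set means. We add $2s>d+1$ and a joint density on a convex set. Some such condition on the covariates is needed once identification is no longer assumed. If $p=2$, $X_2$ is binary and $\lambda(t,u)=2+\sin(\theta u)$, the coefficient of $X_2$ is identified only up to a period, although the information can be positive.

The estimator is designed to establish what is attainable. Its first step searches $O(n^q)$ points, it uses $s$ and $L$, and the constant $A_0$ depends on the model class and on the covariate and censoring distributions. We have not studied it numerically. Faster initial estimators and adaptation to $s$ remain open, and we do not address pointwise inference for $m$.

\newpage
\section*{Supplement}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
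\setcounter{subsection}{0}\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Notation and standard inequalities}

The positive constants $c$ and $K$ may change from line to line. They depend only on $p,d,s,L,\B$ and the distributions in Conditions \ref{c:cov} and \ref{c:cens}. In particular, they do not depend on $A$. When we condition on some folds, we treat quantities computed from them as nonrandom sequences obeying the bounds already proved. Each $o_p(1)$ term in these bounds is then replaced by a null sequence that dominates it with probability tending to one.

We have $\PP F=\int_\Omega F\omega$, where $\Omega=[0,1]\times{\cal X}$ and
\[
\omega(t,x)=f_X(x)S_c(t,x)\exp\left\{-\int_0^t\lambda^\beta(r,x)dr\right\}\in[c,K].
\]
The map $x\mapsto(b\T x,x_l)$ has unit Jacobian. Hence $\|f^b\|$ is at most $K$ times the $L_2$ norm of a periodic $f$ over one period. Put
\[
h=\iota^{1/(2s-2)}\le K,\quad \epsilon_J=(hJ)^{1-s},\quad \nu_J=\{J^{D+2}/(n\iota)\}^{1/2},\quad \eta_J=J^s(\log n/n)^{1/2}.
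\]
The definition of $J_1$ and $2s>D$ give, for $J\le J_1$,
\begin{equation}\label{eq:rates}
J^{2s}(J^D\log n)^{1/2}\le Kn,\quad \eta_J\le\eta_{J_1}\to0,\quad J_1^D=o(n),\quad \eta_J\nu_J\le K\epsilon_J .
\end{equation}

We use four published inequalities.
\begin{enumerate}[label=F\arabic*]
\item\label{f:int} \citep[Theorem 5.2]{af03} Let $\partial^jF$ collect the derivatives of order $j$ in $x$. For $0\le j\le k\le s$, $r\in\{2,4\}$ and $0<\delta\le K$,
\[
\|\partial^jF\|_{L_r({\cal X})}\le K\{\delta^{-j}\|F\|_{L_r({\cal X})}+\delta^{k-j}\|\partial^kF\|_{L_r({\cal X})}\}.
\]
Integrating over $t$ gives the same inequality on $\Omega$.

\item\label{f:jack} (Jackson's theorem; \citealp[Chapter 5]{timan63}) A periodic function whose derivatives of order $k$ are bounded by $B$ is uniformly within $KBJ^{-k}$ of a trigonometric polynomial of degree at most $J$ in each variable. The polynomial can be chosen linearly in the function.

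\item\label{f:mat} \citep{tropp12} Consider $n_0$ independent copies of a positive semidefinite $r\times r$ matrix with norm at most $B$, whose mean has norm at most $v$. With probability at least $1-2re^{-x}$, their average is within $K\{(vBx/n_0)^{1/2}+Bx/n_0\}$ of its mean.

\item\label{f:tal} (Talagrand's inequality; \citealp{bousquet02}) Let $\zeta$ be the average of $n_0$ independent copies of a centered vector with norm at most $B$ and covariance at most $vI$. With probability at least $1-e^{-x}$, $|\zeta|\le2E|\zeta|+K\{(vx/n_0)^{1/2}+Bx/n_0\}$.
\end{enumerate}
The constants in \ref{f:mat} and \ref{f:tal} are absolute. We also use the facts that $\MM_kF$, for predictable $F$, is a martingale integral with predictable variation at most $L\|F\|_k^2/n_0$, and that $E|\int F\,dM|^4\le K\PP|F|^4$ for nonrandom $F$.

\subsection{Proof of Proposition \ref{pro:id}}\label{s:pro}

\noindent Proof: Let ${\cal X}_0$ be the set of points of ${\cal X}$ at distance at least $e_0$ from its boundary. By Condition \ref{c:mom} and the Cauchy--Schwarz inequality, we can fix $e_0>0$ so small that
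\begin{equation}\label{eq:inner}
\PP\{I(x\in{\cal X}_0)(\nabla\lambda^\beta)^{\otimes2}\}\ge G/2 .
\end{equation}
Let $\Sigma(t,u)$ be the covariance of $X_l$ given $\beta\T X=u$ and $Y(t)=1$. Then
\begin{equation}\label{eq:info}
\I=\PP\{(\nabla\lambda^\beta)^{\otimes2}\otimes\Sigma^\beta/\lambda^\beta\}.
\end{equation}
We always have $\Sigma\le I_{p-d}$. If $u=\beta\T x$ with $x\in{\cal X}_0$, the conditional density of $X_l$ is bounded below on a ball of radius $ce_0$, so $\Sigma(t,u)\ge cI_{p-d}$. Part (a) follows from (\ref{eq:inner}). In particular, $G\ge ch^{2s-2}I_d$.

For the other parts we may assume $\iota>0$. Let $w\in\R^p$ satisfy $|w|\le K$, $b\T w=0$ and $v=\beta\T w\ne0$. Choose numbers $\alpha_0,\dots,\alpha_{s-1}$ such that $\sum_k\alpha_kP(k)=P'(0)$ for every polynomial $P$ of degree less than $s$. Then $\sum_k\alpha_k=0$. There is a constant $\delta_*>0$ such that all points $x+k\delta w$ lie in ${\cal X}$ when $x\in{\cal X}_0$ and $0<\delta\le\delta_*$. Since $f^b$ is constant in direction $w$, Taylor's formula gives
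\[
\left|\delta v\T\nabla\lambda^\beta(t,x)-\sum_k\alpha_k(\lambda^\beta-f^b)(t,x+k\delta w)\right|\le K\delta^s|v|^s .
\]
Taking norms over $[0,1]\times{\cal X}_0$ and using (\ref{eq:inner}), we get
\[
\delta|v|_G\le K\|\lambda^\beta-f^b\|+K\delta^s|v|^s .
\]
Take $\delta=\min(\delta_*,c'h/|v|)$. As $|v|_G\ge ch^{s-1}|v|$, the last term is at most $\delta|v|_G/2$ for a small constant $c'$. Therefore
\begin{equation}\label{eq:sep}
\|\lambda^\beta-f^b\|\ge c\min(|v|_G,h^s).
\end{equation}
For (b), let $w_l$ be the $j$th coordinate vector and $w_u=-b_l\T w_l$. Then $v=v_j$ is the $j$th row of $\beta_l-b_l$, and $\sum_j|v_j|_G^2=|b-\beta|_{G\otimes I}^2\ge c|b-\beta|_\I^2$. Apply (\ref{eq:sep}) to the largest term. For (c), the column space of $\beta$ contains a unit vector $w$ with $b\T w=0$. The singular values of $\beta$ are at least one, so $|v|\ge1$ and $|v|_G\ge ch^{s-1}\ge ch^s$. \qed

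\subsection{Five useful lemmas}

Write
\[
V=\nabla\lambda^\beta\otimes x_l,\quad U=\I^{-1/2}V,\quad U_0=\I^{-1/2}\{\nabla\lambda^\beta\otimes(x_l-\mu^\beta)\}/\lambda^\beta,\quad g=G^{-1/2}\nabla\lambda/\lambda .
\]
Then $\int U_0\,dM=\I^{-1/2}S\eff$ and $\PP(U_0U\T)=I_q$. The matrix $\I^{-1/2}(G^{1/2}\otimes I_{p-d})$ is bounded by Proposition \ref{pro:id}(a).

\subsubsection{Linearization}

\begin{Lem}\label{lem:lin}
There is a function $H$ on $\Omega$ with $\PP H^4\le K$ such that, whenever $|b-\beta|\le h$,
\begin{gather*}
|g^b|+|U|+|U_0|\le H,\qquad |g^b-g^\beta|\le H|b-\beta|/h,\\
|\lambda^b-\lambda^\beta-V\T(b-\beta)|\le H|b-\beta|_\I\,|b-\beta|/h .
\end{gather*}
\end{Lem}

\noindent Proof: Let $\Gamma=G^{-1/2}\nabla\lambda$. Condition \ref{c:mom} gives $\PP|\Gamma^\beta|^4\le K$, and the derivatives of $\Gamma$ of order $s-1$ are bounded by $Kh^{1-s}$. By \ref{f:int} with $\delta=h$, the function $H_0=1+\sum_{j=0}^{s-2}h^j|\partial^j\Gamma^\beta|$ has $\PP H_0^4\le K$. Taylor's formula gives
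\[
|\Gamma(t,\beta\T x+y)-\Gamma(t,\beta\T x)|\le KH_0(t,x)|y|/h,\qquad |y|\le h .
\]
Take $y=b\T x-\beta\T x$, so that $|y|\le|b-\beta|$. The first two claims follow because $1/\lambda$ is bounded and Lipschitz. The remainder in the third claim equals
\[
\int_0^1\{\Gamma(t,\beta\T x+ry)-\Gamma(t,\beta\T x)\}\T G^{1/2}y\,dr,
\]
and $|G^{1/2}y|\le|b-\beta|_{G\otimes I}\le K|b-\beta|_\I$. So $H=KH_0$ has the required properties. \qed

By the inequalities of Chebyshev and Markov, on every fold
\begin{equation}\label{eq:lln}
\|H\|_k\le K+o_p(1),\qquad \PP_kH^4=O_p(1),\qquad \PP_k(U_0U\T)=I_q+o_p(1).
\end{equation}

\subsubsection{The fitted hazard}

Fix $b\in\B$ and $J_2\le J\le J_1$. Let ${\cal V}=\R\times{\cal T}_J$, with ${\cal T}_J$ identified with $\{0\}\times{\cal T}_J$. We also regard $F=(\alpha,f)\in{\cal V}$ as the function $\alpha\lambda^\beta+f^b$. Define the inner product
\[
[F,F']=\PP(FF')+J^{-2s}\{\alpha\alpha'+(f,f')_s\},
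\]
with norm $\|\cdot\|_*$. Define $[\cdot,\cdot]_k$ in the same way with $\PP_k$ in place of $\PP$. Let $B_b=(-1,\bar\lambda)$ be the element of least norm with first coordinate $-1$. It is orthogonal to ${\cal T}_J$, and its norm $a_J(b)$ satisfies
\begin{equation}\label{eq:a}
a_J(b)^2=\min_{f\in{\cal T}_J}\{\|\lambda^\beta-f^b\|^2+J^{-2s}(1+|f|_s^2)\}\ge J^{-2s}.
\end{equation}
Define $\zeta_k\in{\cal T}_J$ by $[\zeta_k,f]=\MM_kf^b$ for all $f\in{\cal T}_J$, and define $e_k\in{\cal T}_J$ by
\[
(-1,\wh\lambda_{k,b,J})=B_b+\zeta_k+e_k .
\]

\begin{Lem}\label{lem:fit}
For large $n$, each of the following holds with probability at least $1-n^{-q-1}$.
\begin{enumerate}[label=(\alph*)]
\item For all $F,F'\in{\cal V}$,
\[
|[F,F']_k-[F,F']|\le K\eta_J\|F\|_*\|F'\|_*,\qquad \|\nabla F\|+\|\nabla F\|_k\le KJ\|F\|_* .
\]
\item $\|\zeta_k\|_*\le K(J^D/n)^{1/2}$ and $\|e_k\|_*\le K\eta_Ja_J(b)+KJ^{-s}$.
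\item For a given nonrandom $F\in{\cal V}$ and a given nonrandom linear functional $\ell$ on ${\cal V}$ with dual norm $\|\ell\|_*$,
\[
|\MM_kF|\le K\|F\|_*(\log n/n)^{1/2},\qquad |\ell(\zeta_k)|\le K\|\ell\|_*(\log n/n)^{1/2}.
\]
\end{enumerate}
\end{Lem}

\noindent Proof: Since $2s>D$, the Cauchy--Schwarz inequality gives $\sup|f|\le K|f|_s$ and $\sup|\nabla f|\le KJ|f|_s$ on ${\cal T}_J$. Also $\|\partial^sF\|\le K(|\alpha|+|f|_s)$. Together with \ref{f:int} at $\delta=1/J$, this yields
\[
\sup|F|\le KJ^s\|F\|_*,\qquad \sup|\nabla F|\le KJ^{s+1}\|F\|_*,\qquad \|\nabla F\|\le KJ\|F\|_* .
\]
In an orthonormal basis of ${\cal V}$, the quadratic forms $\int Y_iF^2dt$ and $J^{-2}\int Y_i|\nabla F|^2dt$ therefore have matrices of norm at most $KJ^{2s}$, with means of norm at most $K$. Part (a) follows from \ref{f:mat} with $x=K\log n$, because $\eta_J\to0$.

The vector $\zeta_k$ is an average of independent centered vectors of dimension $(2J+1)^D$, norm at most $KJ^s$ and covariance at most $LI$. Its bound follows from \ref{f:tal}. The scalar case of \ref{f:tal} gives the bound on $\MM_kF$. If $f\in{\cal T}_J$ represents the restriction of $\ell$ to ${\cal T}_J$, then $\ell(\zeta_k)=\MM_kf^b$. This proves (c).

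Finally, the normal equations of the fit are
\[
[B_b+\zeta_k+e_k,f]_k=\MM_kf^b=[B_b+\zeta_k,f],\qquad f\in{\cal T}_J .
\]
Taking $f=e_k$ and using (a) gives $\|e_k\|_*\le K\eta_J\{a_J(b)+\|\zeta_k\|_*\}$. By (\ref{eq:rates}), $\eta_J(J^D/n)^{1/2}\le KJ^{-s}$. \qed

\subsubsection{The initial estimator}

\begin{Lem}\label{lem:init}
Let $Q_*=-\|\lambda^\beta\|_3^2-2\MM_3\lambda^\beta$. With probability tending to one,
\begin{equation}\label{eq:crit}
|Q(b)-Q_*-a_{J_1}(b)^2|\le a_{J_1}(b)^2/2+K\rho^2\quad\mbox{for all }b\in\B_n,
\end{equation}
$Q(\wt\beta)-Q_*\le K\rho^2$, and $a_J(\wt\beta)\le KJ^{-s}$ for all $J_2\le J\le J_1$. Moreover $\|\wt\lambda-\lambda^\beta\|=o_p(1)$. If $\iota\ge A\iota_{1n}$ with $A$ large, then $|\wt\beta-\beta|_\I\le K_0\rho$ with probability tending to one, where $K_0$ does not depend on $A$.
\end{Lem}

\noindent Proof: Take $J=J_1$, and write $a=a_{J_1}(b)\ge\rho$ and $F_k=B_b+\zeta_k+e_k$. Expanding (\ref{eq:Q}) gives
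\[
Q(b)-Q_*+\rho^2=[B_b+e_1,B_b+e_2]_3+[\zeta_1,F_2]_3+[B_b+e_1,\zeta_2]_3-\MM_3(F_1+F_2).
\]
By Lemma \ref{lem:fit}(a,b), the first term differs from $a^2$ by at most $K\eta_Ja^2+K\rho a$. To the other three terms apply Lemma \ref{lem:fit}(c) on folds 1, 2 and 3 respectively, each time conditioning on the other two folds. By (\ref{eq:rates}), each term is bounded by
\[
K\{a+(J^D/n)^{1/2}\}(\log n/n)^{1/2}\le K(\rho a+\rho^2).
\]
A union bound over $\B_n$ proves (\ref{eq:crit}).

Truncating the Fourier series of $f$ at degree $J$ does not increase $|f|_s$, and changes $f^b$ by at most $KJ^{-s}|f|_s$ in $\|\cdot\|$. Apply this to $f=\lambda$, at a point $b\in\B_n$ within $1/n$ of $\beta$. It gives $a_{J_1}(b)\le K\rho$. By (\ref{eq:crit}), $Q(\wt\beta)-Q_*\le K\rho^2$ and $a_{J_1}(\wt\beta)\le K\rho$. The minimizer in (\ref{eq:a}) at $(\wt\beta,J_1)$ thus has $|f|_s\le K$, and truncating it gives $a_J(\wt\beta)\le KJ^{-s}$.

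Lemma \ref{lem:fit}(b) now gives $\|\wt\lambda-\lambda^\beta\|\le K\rho+K(J_1^D/n)^{1/2}\to0$. By Proposition \ref{pro:id}(b), $\min(|\wt\beta-\beta|_\I,h^s)\le K_0\rho$. Since $h^s\ge A^{s/(2s-2)}\rho>K_0\rho$ for large $A$, the last claim follows. \qed

\subsubsection{The risk set residuals}

Put $K_1=K_0+4+2\sqrt q$. In Lemmas \ref{lem:res} and \ref{lem:grad} we assume $\iota\ge A\iota_{1n}$, where $A\ge K_1^2$ is large enough for Lemma \ref{lem:init}. Then $hJ_1\ge1$ and $\epsilon_{J_1}\le A^{-1/2}$. Call a sequence of nonrandom sets $\G_n\subset\R^q$ \emph{admissible} if $\G_n$ has $O(\log n)$ points, all with $|b-\beta|_\I\le K_1\rho$. Such points satisfy
\begin{equation}\label{eq:near}
|b-\beta|\le K_1\epsilon_{J_1}/J_1\to0,\qquad |b-\beta|/h\le K_1\epsilon_{J_1}\le1 .
\end{equation}

\begin{Lem}\label{lem:res}
For admissible $\G_n$, $\max_{b\in\G_n}\|R_{k,b}(U/\lambda^\beta)-U_0\|_k\le K\epsilon_{J_1}+o_p(1)$.
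\end{Lem}

\noindent Proof: It suffices to prove the claim along a further subsequence of any subsequence. So we may assume that $\beta\to\beta_\infty$ and that $\lambda$ converges uniformly. Let $\mu_b(t,u)=E\{X_l\mid b\T X=u,Y(t)=1\}$, set to zero where it is undefined. Let $\mu_\infty$ be this function in the limit model at $b=\beta_\infty$.

We first show that for each $e>0$ there is a vector $\pi$ of trigonometric polynomials, with $|\pi|\le1$, such that
\begin{equation}\label{eq:mu}
\limsup_n\PP|\mu_b^b-\pi^b|^4\le e\quad\mbox{along every sequence }b\to\beta_\infty .
\end{equation}
Write $\omega$, extended by zero, in the coordinates $(t,u,z)=(t,b\T x,x_l)$. It converges in $L_1$, because $\omega$ converges uniformly on $\Omega$ and linear changes of variables act continuously on $L_1$. Hence $\omega_0=\int\omega\,dz$ and $\omega_1=\int z\omega\,dz$ converge in $L_1(dt\,du)$. Since $\mu_b=\omega_1/\omega_0$,
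\[
\lim_n\PP|\mu_b^b-\pi^b|=\lim_n\int|\omega_1-\pi\omega_0|\le K\int_{[0,1]\times[-1,1]^d}|\mu_\infty-\pi| .
\]
A Fej\'er mean $\pi$ of $\mu_\infty$ makes the right side arbitrarily small. Both $\mu_b$ and $\pi$ are bounded by one, so (\ref{eq:mu}) follows.

By Chebyshev's inequality and a union bound, $\PP_k|\mu_b^b-\pi^b|^4\le e+o_p(1)$ uniformly over $\G_n\cup\{\beta\}$. Also $\pi^b-\pi^\beta\to0$ uniformly. As $e$ is arbitrary, $\max_{\G_n}\PP_k|\mu_b^b-\mu^\beta|^4=o_p(1)$.

Write $R=R_{k,b}$ and $w_b=g^b\otimes(x_l-\mu_b^b)$. Up to a bounded matrix factor, the array to be bounded is
\[
R(g^\beta\otimes x_l)-w_\beta=R\{(g^\beta-g^b)\otimes x_l\}+(w_b-w_\beta)+R(g^b\otimes\mu_b^b)-(w_b-Rw_b).
\]
The first two terms have norm at most $K\epsilon_{J_1}+o_p(1)$, by Lemma \ref{lem:lin}, (\ref{eq:lln}), (\ref{eq:near}) and the preceding paragraph.

For the third term, apply \ref{f:jack} to $g(t,\cdot)$. This gives a trigonometric polynomial $\bar g$ in $u$, of degree at most $J_0/2$, with
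\[
\sup|g-\bar g|\le K(hJ_0)^{1-s}\le K(J_1/J_0)^{s-1}\to0 .
\]
For large $n$, $R$ annihilates $\bar g^b\otimes\pi^b$. The norm of the third term is thus at most $(\PP_kH^4\,\PP_k|\mu_b^b-\pi^b|^4)^{1/4}+o(1)$. Since $e$ is arbitrary, it is $o_p(1)$ uniformly over $\G_n$.

For the fourth term, fix $t$ and condition on all $b\T X_i$ and $Y_i(t)$ in the fold. The vectors $Y_i(t)w_b(t,X_i)$ are then independent and centered, with norms at most $2Y_i(t)|g^b(t,X_i)|$. The hat matrix $\Pi$ of the regression is fixed, and $\sum_i\Pi_{ii}^2\le(2J_0+1)^d$. Consequently
\[
E\|w_b-Rw_b\|_k^2\le\frac4{n_0}\int_0^1E\sum_i\Pi_{ii}Y_i|g^b(t,X_i)|^2dt\le K(J_0^d/n)^{1/2}(\PP H^4)^{1/2}\le Kn^{-1/(2D)}.
\]
The sum of these bounds over $\G_n$ tends to zero. \qed

\subsubsection{The estimated gradient and information}

Part (c) of the next lemma is what allows estimation below the efficiency threshold. Its bound does not involve the noise level $\nu_J$, which may diverge.

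\begin{Lem}\label{lem:grad}
Let $k\ne k'$ be folds among $4,\dots,8$. Let $J_2\le J\le J_1$ with $\epsilon_J\le1$, and let $\G_n$ be admissible. Put $\wh U=\I^{-1/2}\wh V_{k,J}/\wt\lambda$. For each $b\in\G_n$, let $F_b$ be a real array on fold $k'$ that does not depend on fold $k$. With probability tending to one, uniformly over $b\in\G_n$,
\begin{enumerate}[label=(\alph*)]
\item $\|\wh U\|+\|\wh U\|_{k'}\le K(1+\nu_J)$;
\item $\|R_{k',b}\wh U-U_0\|_{k'}\le K(\epsilon_J+\nu_J)+o_p(1)$;
\item $|\PP_{k'}\{(R_{k',b}\wh U-U_0)F_b\}|\le\{K\epsilon_J+o_p(1)\}\|F_b\|_{k'}$.
\end{enumerate}
Furthermore,
\begin{equation}\label{eq:Ihat}
|\I^{-1/2}\wh\I\I^{-1/2}-I_q|\le K\epsilon_{J_1}+o_p(1).
\end{equation}
\end{Lem}

\noindent Proof: Condition on folds 1--3 and use Lemma \ref{lem:fit} at $\wt\beta$. We have $\I^{-1/2}\wh V_{k,J}=U+E_k+\Xi_k$, where
\[
E_k=\I^{-1/2}\{\nabla(B_{\wt\beta}+e_k)\otimes x_l\},\qquad \Xi_k=\I^{-1/2}(\nabla\zeta_k\otimes x_l).
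\]
By Lemmas \ref{lem:fit}(a,b) and \ref{lem:init}, these have norms at most $K\epsilon_J$ and $K\nu_J$, in both $\|\cdot\|$ and $\|\cdot\|_{k'}$. This proves (a).

Let $F$ be an array on fold $k'$ that does not depend on fold $k$. Each coordinate of $\PP_{k'}(\Xi_kF)$ is a linear functional of $\zeta_k$ with norm at most $K\iota^{-1/2}J\|F\|_{k'}$. By Lemma \ref{lem:fit}(c), with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:noise}
|\PP_{k'}(\Xi_kF)|\le K\epsilon_J\eta_J\|F\|_{k'} .
\end{equation}
Next, $\|U/\wt\lambda-U/\lambda^\beta\|^2\le K(\PP H^4)^{1/2}\|\wt\lambda-\lambda^\beta\|\to0$. By Markov's inequality, the corresponding norm on fold $k'$ is $o_p(1)$. Since $\epsilon_{J_1}\le\epsilon_J$, Lemma \ref{lem:res} gives
\[
\max_{b\in\G_n}\|R_{k',b}\wh U-U_0-R_{k',b}(\Xi_k/\wt\lambda)\|_{k'}\le K\epsilon_J+o_p(1).
\]
Part (b) follows. For (c), use the symmetry of the projection and apply (\ref{eq:noise}) to $F=(R_{k',b}F_b)/\wt\lambda$, with a union bound over $\G_n$.

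For (\ref{eq:Ihat}), take $k=4$, $k'=6$, $J=J_1$ and $\G_n=\{\wt\beta\}$. The matrix $\I^{-1/2}\wh\I\I^{-1/2}$ is the symmetric part of
\[
\PP_6\{(R_{6,\wt\beta}\wh U)(U+E_5)\T\}+\PP_6\{(R_{6,\wt\beta}\wh U)\Xi_5\T\}.
\]
By (c) and (\ref{eq:lln}), the first term is within $K\epsilon_J+o_p(1)$ of $I_q$. By (\ref{eq:noise}) for fold 5, part (a) and (\ref{eq:rates}), the second has norm at most $K\epsilon_J\eta_J(1+\nu_J)\le K\epsilon_J$. \qed

\subsection{Proof of Theorem \ref{th:rate}}\label{s:rate}

It suffices to treat one labeling of the folds. For large $A$, (\ref{eq:Ihat}) gives $\I/2\le\wh\I\le2\I$ with probability tending to one. Condition on folds 1--6, and write $\epsilon=\epsilon_{\wh J}$ and $\nu=\nu_{\wh J}$. The definition of $\wh J$ gives $\epsilon^2\le2/A$ and $\wh J=O\{\max(J_2,1/h)\}$. Now $\nu_{J_2}^2$ has order $\iota_{2n}/\iota$, and $h^{-D-2}/(n\iota)=(\iota_{2n}/\iota)^{(2s+D)/(2s-2)}$. Also $\nu^2/n\le J_1^{2s+D}/n^2\le K\rho^2/\log n$, and $1/n=o(\rho^2)$ by (\ref{eq:rates}). Therefore
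\begin{equation}\label{eq:sigma}
c(1+\nu^2)\le n\wh\sigma^2\le K(1+\nu^2),\qquad \wh\sigma^2=O\{\iota\,r_n(\iota)^2\},\qquad \wh\sigma=o(\rho).
\end{equation}

We first analyze one Newton step. Let $\wh U=\I^{-1/2}\wh V_{7,\wh J}/\wt\lambda$ and $W(b)=\MM_8(R_{8,b}\wh U)$. Then
\[
\I^{-1/2}\Psi(b)=W(b)+\PP_8(\wh U\,R_{8,b}\lambda^b)+\PP_8\{(R_{8,b}\wh U)(\lambda^\beta-\lambda^b)\}.
\]
Given fold 7, the integrand of $W(b)$ is predictable, because the at-risk indicators are. Since $R_{8,b}$ is a contraction, Lemma \ref{lem:grad}(a) shows that, with probability tending to one,
\begin{equation}\label{eq:W}
E\{|W(b)|^2\mid\mbox{folds 1--7}\}\le L\|\wh U\|^2/n_0\le K\wh\sigma^2\quad\mbox{for all }b .
\end{equation}
By \ref{f:jack}, $\|R_{8,b}\lambda^b\|_8\le KJ_0^{-s}=o(n^{-1/2})$. So the second term is $o_p(\wh\sigma)$ uniformly in $b$. For the third term, apply Lemma \ref{lem:grad}(c) with $F_b=\lambda^\beta-\lambda^b$, and then Lemma \ref{lem:lin}, (\ref{eq:lln}) and (\ref{eq:near}). Uniformly over an admissible set, this term is within $\{K\epsilon+o_p(1)\}|b-\beta|_\I$ of $\I^{1/2}(\beta-b)$.

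The matrix $O=\I^{1/2}\wh\I^{-1}\I^{1/2}$ satisfies $|O|\le2$ and $|O-I_q|\le K\epsilon+o(1)$. Hence, uniformly over an admissible set,
\begin{equation}\label{eq:step}
\left|\I^{1/2}\{b+\wh\I^{-1}\Psi(b)-\beta\}-OW(b)\right|\le\{K\epsilon+o_p(1)\}|b-\beta|_\I+o_p(\wh\sigma).
\end{equation}
Choose $A_0$ so large that $K\epsilon\le1/8$ in this display.

We now follow the iterates. For fixed $z\ge K_1$, let $\G_{nj}(z)$ be the set of points of the $j$th lattice with $|b-\beta|_\I\le\min(z\delta_j,K_1\rho)$. It has at most $Kz^q$ points. Since $j_n=O(\log n)$, the union of these sets over $j\le j_n$ is admissible. Put $z_j=|b_j-\beta|_\I/\delta_j$. Rounding at step $j$ moves a point by at most $\sqrt q\,\delta_j$ in $|\cdot|_\I$. Thus $z_0\le K_1$. By (\ref{eq:step}), with probability tending to one, for all $j<j_n$,
\begin{equation}\label{eq:rec}
b_j\in\G_{nj}(z)\quad\Longrightarrow\quad z_{j+1}\le z_j/2+4|W(b_j)|/\delta_j+1+\sqrt q .
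\end{equation}

Fix an integer $r$. By (\ref{eq:sigma}), $j_n\to\infty$. As $\delta_j\ge2^{j_n-j}\wh\sigma$, (\ref{eq:W}) and Chebyshev's inequality give
\[
\pr\{4|W(b)|>\delta_j\mbox{ for some }j<j_n-r\mbox{ and }b\in\G_{nj}(K_1)\}\le K4^{-r}+o(1).
\]
Outside this event, induction with (\ref{eq:rec}) gives $z_j\le K_1$ for all $j\le j_n-r$.

For the remaining steps, $\delta_j\le2^{r+1}\wh\sigma=o(\rho)$. So for fixed $z$ and large $n$, $z_j\le z$ implies $b_j\in\G_{nj}(z)$. This set has boundedly many points, and the maximum of $|W|$ over it is $O_p(\wh\sigma)$. By (\ref{eq:rec}), $z_{j+1}I(z_j\le z)=O_p(1)$. Applying this $r$ times yields
\[
\lim_{z\to\infty}\limsup_n\pr(z_{j_n}>z)\le K4^{-r}.
\]
As $r$ is arbitrary, $z_{j_n}=O_p(1)$. A last application of (\ref{eq:W}) and (\ref{eq:step}) gives $|\beta^{(j_n+1)}-\beta|_\I=O_p(\wh\sigma)$. The theorem follows from (\ref{eq:sigma}). \qed

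\subsection{Proof of Theorem \ref{th:eff}}\label{s:eff}

Here $\iota/\iota_{2n}\to\infty$, so $\epsilon_{J_1}\to0$ and the claim about $\wh\I$ follows from (\ref{eq:Ihat}). Thus $\wh J=J_2$ with probability tending to one, whatever the value of $A$. As $A$ enters the estimator only through $\wh J$, we may take $A=A_0$ and use the preceding proof. Both $\epsilon^2$ and $\nu^2$ have order $\iota_{2n}/\iota\to0$, and $\wh\sigma$ has order $n^{-1/2}$.

Fix $z$. For each of the boundedly many $b\in\G_{nj_n}(z)$, Lemma \ref{lem:grad}(b) shows that $W(b)-\MM_8U_0$ has predictable variation $o_p(1/n)$. By Lenglart's inequality, this difference is $o_p(n^{-1/2})$. Since $z_{j_n}=O_p(1)$, (\ref{eq:step}) gives
\[
\I^{1/2}(\beta^{(j_n+1)}-\beta)=\MM_8U_0+o_p(n^{-1/2}).
\]
Each fold takes the role of fold 8 exactly once, so averaging gives the stated expansion. Its summands are centered and have covariance $I_q$. Their fourth moments are at most $K\PP H^4\le K$. Lyapunov's central limit theorem completes the proof. \qed

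\subsection{Proof of Theorem \ref{th:low}}\label{s:low}

In this proof $h$ is a free small bandwidth, and the constants do not depend on $L$.

\subsubsection{A family of models}

Choose a ball $\B_0\subset\B$ with center $\beta_0$, an open cube ${\cal U}\subset\R^d$ and a ball ${\cal Z}\subset\R^{p-d}$ such that
\[
\{x:b\T x\in{\cal U},\ x_l\in{\cal Z}\}\subset{\cal X}\quad\mbox{for all }b\in\B_0 .
\]
Fix a nonzero smooth function $\phi$ with compact support in $(0,1)^D$, whose derivatives of orders $0,\dots,s$ are bounded by one. Place a rescaled copy $\phi_k$ on each cube of a grid of side $h$ that lies in $[1/2,1]\times{\cal U}$. The number of cubes has order $h^{-D}$. Let $\psi\ne0$ and $\psi_1$ be smooth functions with compact support in $(0,1/2)\times{\cal U}$, with values in $\R$ and $\R^q$ respectively. For signs $\xi_k=\pm1$, consider the model with coefficient $b$ and the periodic extension of the hazard
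\[
\lambda_{b,\xi}=1+\kappa\{\psi-(b-\beta_0)\T\psi_1\}+h^s\sum_k\xi_k\phi_k .
\]
We use it in two ways. In parts (a) and (b), $\kappa=0$ and $b\in\B_0$. In part (c), $\kappa\to0$ and $b\to\beta_0$, with $\psi_1$ fixed.

The matrices $\int(\nabla\phi)^{\otimes2}$ and $\int(\nabla\psi)^{\otimes2}$ are positive definite, because the functions are nonzero and compactly supported. Hence both the supremum and the norm of $v\T\nabla\lambda_{b,\xi}^b$ have exact order $(\kappa+h^{s-1})|v|$. For large $n$, the constants here do not depend on $\psi_1$. So Conditions \ref{c:smooth} and \ref{c:mom} hold for large $L$.

Let $\PP_0$ and $\mu_0$ refer to the model with $\lambda\equiv1$ and coefficient $\beta_0$, and put
\[
\I_0=\PP_0\{\nabla\psi^{\beta_0}\otimes(x_l-\mu_0^{\beta_0})\}^{\otimes2},\qquad
{\cal E}=\PP_0\{(\nabla\psi\otimes\mu_0-\psi_1)^{\beta_0}\}^{\otimes2}.
\]
The matrix $\Sigma$ in (\ref{eq:info}) does not depend on the hazard, and it is at least $cI_{p-d}$ for $u\in{\cal U}$. Thus $\I_0$ is positive definite. Split (\ref{eq:info}) at $t=1/2$. In the first half, the risk set mean converges to $\mu_0^{\beta_0}$ in $L_2(\Omega)$ as $b\to\beta_0$, by (\ref{eq:mu}). We obtain
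\begin{equation}\label{eq:Ilow}
\I\ge\kappa^2\{\I_0+o(1)\}+c_0h^{2s-2}I_q
\end{equation}
for a constant $c_0>0$. The supports of the $\phi_k$ are disjoint, so $(\nabla\lambda_{b,\xi})^{\otimes2}$ does not depend on $\xi$. Consequently, for given $b$, changing the signs changes each quadratic form $v\T\I v$ by a factor $1+O(h^s)$.

\subsubsection{Information in the mixture}

Let $\bar P_b$ be the law of the sample when the signs are independent and uniform, and let $\bar\I(b)$ be its Fisher information for $b$. Put $\chi=nh^{2s+D}$. We show that, when $nh^D\ge1$,
\begin{equation}\label{eq:Imix}
\bar\I(b)\le n\kappa^2\{\I_0+{\cal E}+o(1)\}+K_2\min(1,\chi)\,nh^{2s-2}I_q .
\end{equation}

Write $y_{ik}(t)=h^s\phi_k(t,b\T X_i)$. Relative to the law with unit hazard, the likelihood given $\xi$ is a factor from times $t\le1/2$, free of $\xi$, multiplied by $\prod_k\exp(c_k+\xi_kl_k)$. Here
\[
c_k=\frac12\sum_i\int\log(1-y_{ik}^2)dN_i,\qquad l_k=\sum_i\int\{{\rm artanh}(y_{ik})dN_i-y_{ik}Y_idt\}.
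\]
A dot will denote the gradient in $b$. The first factor has Fisher information
\[
n\kappa^2\{\PP_0(\nabla\psi^{\beta_0}\otimes x_l-\psi_1^{\beta_0})^{\otimes2}+o(1)\}=n\kappa^2\{\I_0+{\cal E}+o(1)\}.
\]
Cube $k$ contributes $\bar S_k=\dot c_k+\dot l_k\tanh l_k$ to the score of the mixture. This is the conditional expectation, given the data, of
\[
S_k=\dot c_k+\xi_k\dot l_k=\sum_i\int\frac{\xi_k\dot y_{ik}}{1+\xi_ky_{ik}}\,dM_i .
\]

These contributions are orthogonal. Indeed, take $j\ne k$ with cube $j$ no later in time than cube $k$. Then $E(\bar S_j\bar S_k\T)=E(\bar S_jS_k\T)$. Condition on the signs and the covariates. If cube $j$ is strictly earlier, $\bar S_j$ is determined before the martingale integral $S_k$ starts. If the cubes share a time interval, $\bar S_j$ and $S_k$ involve disjoint sets of subjects and are conditionally independent. The expectation is zero in both cases. The first argument also applies to the score from $t\le1/2$.

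Jensen's inequality gives $E|\bar S_k|^2\le E|S_k|^2\le K\chi/h^2$. For $\chi\le1$ we need a better bound. Given $\xi$, each of $l_k$ and $h\dot l_k$ is a sum of $n$ independent terms with means $O(h^{2s+D})$ and $r$th absolute moments $O(h^{rs+D})$, $r=2,4$. Their fourth moments are therefore at most
\[
K(\chi^4+\chi^2+nh^{4s+D})\le K\chi^2,
\]
where we used $nh^D\ge1$. Also $h|\dot c_k|$ is at most $Kh^{2s}$ times the number of failures in cube $k$, so $E|h\dot c_k|^2\le K\chi^2$. As $|\tanh l|\le|l|$, we obtain $E|\bar S_k|^2\le K\chi^2/h^2$. Summing over the cubes proves (\ref{eq:Imix}).

Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The mixture likelihood is smooth and positive. Integrating the derivative of its square root along a segment gives
\begin{equation}\label{eq:hell}
d_H^2(\bar P_b,\bar P_{b+v})\le\frac14\sup_{0\le r\le1}v\T\bar\I(b+rv)v .
\end{equation}

\subsubsection{Part (a)}

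Take $\kappa=0$ and $h=\gamma(\log n/n^2)^{1/(4s+D)}$, with $\gamma$ a small constant. By (\ref{eq:Ilow}), all the models belong to ${\cal P}(a\iota_{1n})$ with $a=c_0\gamma^{2s-2}$. Let $\bar P$ be the average of $\bar P_b$ over $b$ uniform on a fixed ball in $\B_0$. Let $P_0$ be the law of the sample under unit hazard. We show that $E_0(d\bar P/dP_0)^2\to1$.

Let $(b,\xi)$ and $(b',\xi')$ be independent draws, with hazards $1+y(t,x)$ and $1+y'(t,x)$. For one observation, the product of their likelihood ratios equals $\exp(\int Yyy'dt)$ times the likelihood ratio of the hazard $(1+y)(1+y')$. Its expectation under $P_0$ is therefore $1+\PP_0(yy')+O(h^{3s})$. Since $2s>D$, we have $nh^{3s}\to0$. Hence
\[
E_0(d\bar P/dP_0)^2\le\{1+o(1)\}E\exp(\xi\T\Theta\xi'),\qquad \Theta_{jk}=nh^{2s}\PP_0(\phi_j^b\phi_k^{b'}).
\]
The absolute row and column sums of $\Theta$ are at most $K\chi\to0$, so $|\Theta|\to0$. Using $\cosh x\le e^{x^2/2}$ twice, we may replace both sign vectors by standard normal vectors. With $|\cdot|_F$ the Frobenius norm, this gives for large $n$
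\[
E\{\exp(\xi\T\Theta\xi')\mid b,b'\}\le\det(I-\Theta\T\Theta)^{-1/2}\le\exp(|\Theta|_F^2).
\]
On the support of $\phi_j^b\phi_k^{b'}$, the point $(t,b\T x)$ lies in a cube of side $h$, and $x_l$ lies in a slab of width $Kh/|b-b'|$. So $|\Theta_{jk}|\le K\chi\min(1,h/|b-b'|)$. Also $\sum_{j,k}|\Theta_{jk}|\le Knh^{2s}$. Together these give
\[
|\Theta|_F^2\le K\gamma^{4s+D}(\log n)\min(1,h/|b-b'|).
\]
The right side tends to zero uniformly on $|b-b'|>h^{1/2}$. The complementary event has probability $O(h^{1/2})$, and $h^{1/2}n^{K\gamma^{4s+D}}\to0$ for small $\gamma$. This proves the claim.

Apply the claim to two balls in $\B_0$ separated by a distance $2c>0$. The total variation distance between the two mixtures tends to zero. For any estimator, the two probabilities of an error of at least $c$ thus sum to at least $1-o(1)$.

\subsubsection{Part (b)}

Take $\kappa=0$ and $c_0h^{2s-2}=y_n$, with $y_0$ small enough for the construction. The models belong to ${\cal P}(y_n)$, and $nh^D\to\infty$ because $h\ge c/J_1$. By (\ref{eq:Imix}), $\bar\I(b)\le Kr_n(y_n)^{-2}I_q$. Since $r_n(y_n)\to0$, for large $n$ the ball $\B_0$ contains two points at distance $2cr_n(y_n)$. For small $c$, (\ref{eq:hell}) bounds the total variation distance between their mixtures by $1/2$. The two probabilities of an error of at least $cr_n(y_n)$ then sum to at least $1/2$.

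\subsubsection{Part (c)}

Pass to a subsequence on which $y_n/\iota_{2n}$ is bounded. Let $\kappa^2$ be a fixed multiple of $\iota_{2n}$, so large that $\kappa^2\I_0\ge y_nI_q$. Choose $h$ so that $\chi=\min\{1,c_0/(4K_2)\}$. Then $nh^D\to\infty$, and $\gamma=c_0h^{2s-2}/\kappa^2$ is a positive constant. Choose $\psi_1$ so close to $\nabla\psi\otimes\mu_0$ in $L_2$ that ${\cal E}\le\gamma I_q/4$. Put $\I_1=\I_0+3\gamma I_q/4$. By (\ref{eq:Ilow}) and (\ref{eq:Imix}), there is $c_1>0$ such that, for $b\to\beta_0$ and large $n$,
\[
\I\ge\kappa^2\I_1,\qquad \bar\I(b)\le n\kappa^2(\I_0+2\gamma I_q/3)\le(1-c_1)n\kappa^2\I_1 .
\]
In particular, the models belong to ${\cal P}(y_n)$.

Fix $\theta>0$ and $v$ with $v\T\I_1v=1$. Let $\beta_1=\beta_0+\theta v/(\kappa\sqrt n)$, which tends to $\beta_0$. By (\ref{eq:hell}),
\begin{equation}\label{eq:contra}
d_H^2(\bar P_{\beta_0},\bar P_{\beta_1})\le(1-c_1)\theta^2/4 .
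\end{equation}
Suppose that $\bar\beta$ has the uniform limit in (c), and let $T_n=\kappa\sqrt n\,v\T\I_1(\bar\beta-\beta_0)$. Under $(\beta_j,\xi)$, $j=0,1$, and uniformly in $\xi$, the law of $T_n$ approaches the normal law with mean $j\theta$ and variance $\kappa^2v\T\I_1\I^{-1}\I_1v$. This variance is at most one and is bounded away from zero. It depends on $\xi$ only through a factor $1+O(h^s)$. Along a further subsequence, therefore, $T_n\to N(j\theta,\sigma_j^2)$ under $\bar P_{\beta_j}$, with $0<\sigma_j\le1$.

Hellinger distance does not increase on passing to a statistic, and it is lower semicontinuous under weak convergence. Hence
\[
\liminf_nd_H^2(\bar P_{\beta_0},\bar P_{\beta_1})\ge2-2\left(\frac{2\sigma_0\sigma_1}{\sigma_0^2+\sigma_1^2}\right)^{1/2}\exp\left\{\frac{-\theta^2}{4(\sigma_0^2+\sigma_1^2)}\right\}\ge2-2e^{-\theta^2/8}.
\]
The last expression is $\theta^2/4+O(\theta^4)$, while $c_1$ does not depend on $\theta$. This contradicts (\ref{eq:contra}) for small $\theta$. \qed

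\subsection{Proof of Theorem \ref{th:dim}}\label{s:dim}

The proofs of Lemma \ref{lem:fit} and of (\ref{eq:crit}) use only that $\lambda^\beta$ has bounded derivatives. They do not require $b$ and $\beta$ to have the same number of columns. Thus (\ref{eq:crit}) holds for every $k\le\bar d$, with the same $Q_*$. Note also that $\rho_k=o(\rho_{k'})$ for $k<k'$. By Lemma \ref{lem:init} and Proposition \ref{pro:id}(c), with probability tending to one,
\begin{align*}
Q_d+A\rho_d^2-Q_*&\le(A+K)\rho_d^2,\\
Q_k+A\rho_k^2-Q_*&\ge(A-K)\rho_k^2&&(k>d),\\
Q_k+A\rho_k^2-Q_*&\ge c\,\iota^{s/(s-1)}-K\rho_k^2\ge(cA^{s/(s-1)}-K)\rho_d^2&&(k<d).
\end{align*}
For large $A$ and $n$, the last two bounds exceed the first. Hence $\wh d=d$ with probability tending to one, and on this event the two versions of $\wh\beta$ coincide. \qed

\end{document}
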